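# A Weaving Bound for Products of Resolvents, with Contractive Diffeomorphisms of $\mathbb R^d$ ($d\ge 3$) That They Cannot Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract :** Iterative schemes for a system of equilibrium problems apply a product of resolvents and then a separate nonexpansive mapping. We ask whether a sufficiently contractive mapping can be absorbed into the product, approximately and without enlarging the space, when there is no topological obstruction. In $\mathbb R^d$ with $d\ge3$, the answer is negative. There is a smooth nonexpansive orientation-preserving diffeomorphism no positive multiple of which is a pointwise limit of products of resolvents. This property is Baire generic among limits of such diffeomorphisms. The proof bounds the size of a lattice that a product of resolvents can weave from points of a line, and the bound is sharp up to a constant depending on $d$. As a consequence, for every $d\ge3$ and $K\ge1$, some simple polygonal arc in $\mathbb R^d$ has no straightening by a Lipschitz expansive motion, even when its edges may stretch by the factor $K$.

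**Keywords :** System of equilibrium problems; Resolvent; Firmly nonexpansive mapping; Factorization; Expansive motion

**2020 Mathematics Subject Classification :** 47H09, 47H05, 52C25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping is *nonexpansive* if it is $1$-Lipschitz. A mapping $J$ is *firmly nonexpansive* if
$$\|Jx-Jx'\|^2\le\langle Jx-Jx',x-x'\rangle$$
on its domain or, equivalently, if $2J-I$ is nonexpansive. A mapping $B$ is *$\xi$-inverse-strongly monotone* if $\xi B$ is firmly nonexpansive.

Given bifunctions $F_1,\dots,F_N:C\times C\to\mathbb R$, the system of equilibrium problems asks for $x\in C$ with
$$F_k(x,y)\ge0\qquad(y\in C,\ 1\le k\le N).$$
Under the usual assumptions, each $F_k$ has firmly nonexpansive resolvents $J^{F_k}_r$. Jaiboon [14] studied an iteration built on the mapping
$$P_C(I-\lambda B)\,S\,\mathfrak B^N,\qquad \mathfrak B^N=J^{F_N}_{r_N}\cdots J^{F_1}_{r_1},\tag{1.1}$$
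where $S$ is nonexpansive and $B$ is inverse-strongly monotone.

As recalled in [14], a fixed point problem is itself an equilibrium problem. This is a statement about solution sets, and (1.1) suggests the corresponding question about mappings: can $S$ be replaced by further resolvents?

We take $H=\mathbb R^d$ and call every firmly nonexpansive self-mapping of $\mathbb R^d$ a *resolvent*. Products of resolvents are limits of orientation-preserving diffeomorphisms (Lemma 2.4), so there is a topological restriction on $S$. Conversely, on a compact set, each smooth orientation-preserving diffeomorphism becomes a product of resolvents after multiplication by a small constant (Lemma 2.5). The issue is whether this constant can be uniform.

**Question.** *Is there $L_d>0$ such that every smooth orientation-preserving $L_d$-Lipschitz diffeomorphism of $\mathbb R^d$ is a limit of products of resolvents of $\mathbb R^d$?*

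For nonexpansive mappings, pointwise convergence is the same as uniform convergence on compact sets. All closures below refer to this topology.

**Definition 1.1.** Let $\kappa\ge2$. A *$\kappa$-factor* is a homeomorphism $g$ of $\mathbb R^d$ onto itself such that
$$\kappa^{-1}\|x-x'\|\le\|gx-gx'\|\le\|x-x'\|.$$
We write

1. $\mathcal P$ for the closure of the finite products of resolvents;
2. $\mathcal G_\kappa$ for the closure of the finite products of $\kappa$-factors;
3. $\mathcal N$ for the closure of the smooth nonexpansive orientation-preserving diffeomorphisms.

Products of resolvents are averaged; see Combettes and Yamada [8]. This gives no obstruction here, because every contraction is averaged.

Positive results are known when the space may be enlarged. Alexander [1] showed that a nonexpansive rearrangement of finitely many points of $\mathbb R^d$ can be carried out in $\mathbb R^{2d}$ by a motion along which no distance increases. In 2026, Goujon [11] used compositions of proximal mappings to prove that ReLU networks with weights of norm at most one, and of unrestricted width, approximate all nonexpansive mappings. Murari, Furuya and Schönlieb [15] gave a different construction.

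Belk and Connelly [3] and Cheng, Tan and Zheng [5] showed that Alexander's dimension $2d$ is necessary. Their example folds flaps attached to a simplex, and the obstruction comes from distances that must remain constant. It does not address diffeomorphisms with small Lipschitz constant.

For arcs, Connelly, Demaine and Rote [9] proved that every simple planar polygonal arc has an *expansive* straightening, in which edge lengths are fixed and no distance decreases. Arcs with fixed edge lengths can be locked in $\mathbb R^3$ [4]. In dimensions at least four they can always be straightened if expansiveness is not required [6]. A related problem, studied by Freedman and He [10], concerns factors of small bi-Lipschitz distortion that need not be nonexpansive.

In this paper we answer the Question negatively for every $d\ge3$, even with $\mathcal P$ replaced by the larger classes $\mathcal G_\kappa$ (Theorem 3.4). The obstruction is quantitative (Theorem 3.2). It does not depend on the number of factors, and it requires neither knots nor rigid edges. Its proof compares a volume count with an isoperimetric inequality, a strategy that goes back to the Kolmogorov–Barzdin estimates for thick graphs; see Gromov and Guth [12].

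## 2 Preliminaries

We write $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$. The open and closed balls are denoted by $B(o,r)$ and $\overline B(o,r)$. A diffeomorphism has *compact support* if it is the identity outside a compact set.

The usual assumptions on a bifunction $F:C\times C\to\mathbb R$ are:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [7] *Under (A1)–(A4), for each $r>0$ and $x\in H$ exactly one point $z=J_r^Fx\in C$ satisfies*
$$rF(z,y)+\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$
*The mapping $J_r^F$ is firmly nonexpansive.*

**Lemma 2.2.** (Kirszbraun, Minty; see [2]) *A firmly nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to a resolvent. If $J$ is a resolvent and $0<t\le1$, then $tI+(1-t)J$ is a homeomorphism of $\mathbb R^d$ onto itself.*

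**Lemma 2.3.** (Disc theorem; [16], [13, Chapter 8]) *Every smooth orientation-preserving embedding of a closed ball of $\mathbb R^d$ into $\mathbb R^d$ extends to a diffeomorphism that is joined to the identity by a smooth compactly supported isotopy.*

The next two facts are elementary, and we include their proofs.

**Lemma 2.4.** *The classes in Definition 1.1 are closed under composition, and $\mathcal P\subset\mathcal G_2\cap\mathcal N$.*

**Proof.** Composition is continuous under pointwise convergence of nonexpansive mappings, which gives the first assertion. It remains to treat a single resolvent $J$.

Put $J_j=2^{-j}I+(1-2^{-j})J$. These are homeomorphisms, with $J_0=I$, $J_{j+1}=(J_j+J)/2$ and $J_j\to J$. For $p=J_jx-J_jx'$ and $q=Jx-Jx'$, firm nonexpansiveness gives $\langle p,q\rangle\ge\|q\|^2$. Hence $\|q\|\le\|p\|$ and
$$\tfrac12\|p\|\le\|\tfrac12(p+q)\|\le\|p\|.$$
Thus each $J_{j+1}J_j^{-1}$ is a $2$-factor, so $J\in\mathcal G_2$.

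A mollification $\widetilde J$ of $J$ is a smooth resolvent. For $0<t\le1$, the homeomorphism $tI+(1-t)\widetilde J$ is nonexpansive, and its derivative has positive definite symmetric part. It is therefore an orientation-preserving diffeomorphism. Passing to the limit gives $J\in\mathcal N$. $\square$

**Lemma 2.5.** *Let $h$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^d$, and let $D$ be compact. For some $c>0$, the mapping $ch$ agrees on $D$ with a finite product of resolvents.*

**Proof.** Apply Lemma 2.3 to a ball containing $D$ and subdivide the isotopy. This gives $h=g_M\cdots g_1$ on $D$, with every $g_j-I$ nonexpansive. The mappings $x\mapsto2^{-j}g_j(2^{j-1}x)$ are resolvents, and their product equals $2^{-M}h$ on $D$. $\square$

## 3 Main Results

Let $d,n\ge2$ and $\Gamma=\{1,\dots,n\}^d$. Each site $y\in\Gamma$ lies on $d$ coordinate lines of $\Gamma$. We think of these lines as threads, initially laid out along one straight line. A mapping weaves them if it brings the appropriate $d$ threads together at each site and keeps different sites apart.

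**Definition 3.1.** An *$n$-weave with step $a$* is a family of collinear points $x_i(y)\in\mathbb R^d$, indexed by $1\le i\le d$ and $y\in\Gamma$, such that
$$\|x_i(y)-x_i(y+e_i)\|\le a\qquad\text{whenever }y,\,y+e_i\in\Gamma.$$
A mapping $Q$ *ties the weave at separation $b$* if there are points $w(y)\in\mathbb R^d$ with
$$\|w(y)-w(y')\|\ge b\quad(y\ne y'),\qquad \|Qx_i(y)-w(y)\|<b/4\quad\text{for all }i,y.\tag{3.1}$$

The first theorem determines, up to a constant, how large a weave can be tied by resolvents.

**Theorem 3.2.** *Let $d,n\ge2$, $a\ge b>0$ and $C_d=(64d\,9^d)^d$.*

1. *If $Q\in\mathcal G_\kappa$ ties an $n$-weave with step $a$ at separation $b$, then*
$$n\le C_d\,(\kappa a/b)^{d-1}.\tag{3.2}$$
*In particular, (3.2) holds with $\kappa=2$ for every $Q\in\mathcal P$.*
2. *If $n\le\lfloor a/(2b)\rfloor^{d-1}$, then some $n$-weave with step $a$ is tied at separation $b$ by a product of two resolvents.*

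**Proof.** Conjugation by a dilation preserves resolvents and $\kappa$-factors. We may therefore assume $b=1$ and $a\ge1$.

For (1), put $A=16d\,9^d$, so that $C_d=(4A)^d$. The conditions on $Q$ in (3.1) are strict and involve finitely many points. Hence we may assume that $Q=g_M\cdots g_1$ is a product of $\kappa$-factors. The argument has five steps.

**Step 1.** *Choice of an intermediate stage.*

Let $z_j=g_j\cdots g_1$ and $z_0=I$. Let $r_j$ be the least radius of a closed ball containing $z_jx_1(y)$ for at least half of the sites $y$. Since $g_{j+1}^{-1}$ is $\kappa$-Lipschitz,
$$r_j\le\kappa r_{j+1}.$$

If $y,y'$ differ in only one coordinate, then (3.1) gives $\|w(y)-w(y')\|\le a(n-1)+\frac12$. Consequently, for arbitrary $y,y'$,
$$\|Qx_1(y)-Qx_1(y')\|\le da(n-1)+\tfrac{d+1}{2}\le dan.$$
Thus $r_M\le dan<Aan$.

By (3.1) and nonexpansiveness, the collinear points $x_1(y)$ are more than $1/2$ apart. A ball of radius $r_0$ contains at most $4r_0+1$ of them, so
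$$r_0\ge(n^d-2)/8\ge n^d/16.$$
If $r_0\le Aan$, then $n\le n^{d-1}\le16Aa$, and (3.2) follows.

Otherwise, let $j$ be the largest index with $r_j>Aan$. Then $j<M$, and $r=r_j$ satisfies
$$Aan<r\le\kappa Aan.\tag{3.3}$$
Write $z=z_j$ and $f=g_M\cdots g_{j+1}$. Both are nonexpansive homeomorphisms, and $Q=fz$.

**Step 2.** *At this stage the sites are spread out.*

A closed ball of radius $r$ can be covered by $9^d$ closed balls of radius $r/4$. Hence some $\overline B(o,r/4)$ contains $zx_1(y)$ for a fraction at least $1/(2\cdot9^d)$ of the sites. By the minimality of $r$, more than half of these points lie outside $\overline B(o,r/2)$.

Define
$$u_i(y)=\min\{\|zx_i(y)-o\|,\ r/2\}.$$
If $Y,Y'$ are independent and uniformly distributed on $\Gamma$, then
$$\mathbb E|u_1(Y)-u_1(Y')|\ge2\cdot\frac1{2\cdot9^d}\cdot\frac12\cdot\frac r4=\frac{2dr}{A}.\tag{3.4}$$

**Step 3.** *The threads belonging to one site cannot, on average, be far apart.*

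Put $\tau(y)=\max_iu_i(y)-\min_iu_i(y)$. We show that
$$2\,\mathbb E\tau(Y)\le(4r/n)^d.\tag{3.5}$$
Consider the sets
$$U_y=f^{-1}\big(B(w(y),\tfrac14)\big),\qquad V_y=f^{-1}\big(B(w(y),\tfrac12)\big).$$
The sets $V_y$ are pairwise disjoint. Since $f$ is nonexpansive, $V_y$ contains $B(p,1/4)$ for every $p\in U_y$. Since $f$ is a homeomorphism, $U_y$ is connected. By (3.1), it contains all the points $zx_i(y)$.

Suppose $\tau(y)>0$, and let $m=\min_iu_i(y)$. Then $m<r/2$, so one of the points $zx_i(y)$ has distance exactly $m$ from $o$. Another has distance at least $m+\tau(y)$. By connectedness, $U_y$ contains a point at distance $m+l/2$ from $o$ for each integer $l$ with $0\le l\le2\tau(y)$.

There are at least $2\tau(y)$ such integers. The open balls of radius $1/4$ about the chosen points are disjoint. They lie in $V_y$ and in $B(o,r/2+1/4)\subset B(o,r)$. Summing over $y$ and comparing volumes gives
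$$4^{-d}\sum_{y\in\Gamma}2\tau(y)\le r^d,$$
which is (3.5).

**Step 4.** *Proof of (3.2).*

If $y,y'$ differ only in coordinate $i$, then $|u_i(y)-u_i(y')|\le an$, because $z$ is nonexpansive. Therefore
$$|u_1(y)-u_1(y')|\le\tau(y)+an+\tau(y').$$
Pass from $Y$ to $Y'$ by changing the coordinates one at a time. Every intermediate site is uniformly distributed, so (3.5) gives
$$\mathbb E|u_1(Y)-u_1(Y')|\le d\big(an+(4r/n)^d\big).$$
Combining this with (3.4) and $an<r/A$, we obtain $r/A\le(4r/n)^d$. By (3.3),
$$n^d\le4^dA\,r^{d-1}\le(4A)^d(\kappa an)^{d-1}.$$
This proves (3.2). The assertion about $\mathcal P$ follows from Lemma 2.4.

**Step 5.** *Proof of (2).*

Let $q=\lfloor a/2\rfloor$. The grid $\{0,\dots,q-1\}^{d-1}\times\{0\}$ has a path that visits every vertex once. As $n\le q^{d-1}$, the grid contains distinct points $\alpha(1),\dots,\alpha(n)$ with consecutive distances $1$. Put
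$$w(y)=q(y_1,\dots,y_{d-1},0)+\alpha(y_d).$$
These are distinct integer points of $e_d^\perp$, and $\|w(y)-w(y+e_i)\|\le q\le a/2$.

Place the points of each thread in order on $\mathbb Re_d$, with consecutive distances $a$. Separate different threads by gaps of length at least $2\operatorname{diam}w(\Gamma)$. Linear interpolation gives a $\frac12$-Lipschitz curve $\gamma:\mathbb R\to e_d^\perp$ with $\gamma(\langle x_i(y),e_d\rangle)=w(y)$. Define
$$R_1x=\tfrac12x+\gamma(\langle x,e_d\rangle),\qquad R_2=P_{e_d^\perp}.$$
The mapping $2R_1-I$ is nonexpansive, so $R_1$ and $R_2$ are resolvents. They satisfy $R_2R_1x_i(y)=w(y)$. $\square$

In contrast, diffeomorphisms with Lipschitz constant close to one can tie arbitrarily large weaves with a fixed step and a fixed separation. This is where $d\ge3$ is needed.

**Lemma 3.3.** *Let $d\ge3$, $n\ge2$ and $\delta,\varepsilon\in(0,1]$. There are an $n$-weave $x_i(y)$ with step $2$ and a smooth compactly supported $(1+\varepsilon)$-Lipschitz diffeomorphism $k$ of $\mathbb R^d$ such that*
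$$\|kx_i(y)-y\|\le\delta\qquad\text{for all }i,y.$$

**Proof.** Put $v_i=i\delta d^{-2}(1,\dots,1)$, so that $\|v_i\|\le\delta$. For every coordinate line of $\Gamma$ in direction $e_i$, take the segment joining its end sites and translate it by $v_i$.

These segments are pairwise disjoint. This is clear for parallel segments. For directions $i\ne j$, choose a third index $l$. The $l$-th coordinate is constant on each of the two segments, and the two constants differ modulo $1$.

Since $d\ge3$, general position allows us to join the segments into a smooth embedded arc. After prolonging its ends, we obtain a unit-speed embedding $\gamma:[-R,R]\to\mathbb R^d$ that traverses all the segments during $[-R/2,R/2]$. Define $s_i(y)$ by $\gamma(s_i(y))=y+v_i$. The points $x_i(y)=2s_i(y)e_1$ form an $n$-weave with step $2$ in $\overline B(0,R)$.

Choose a smooth positively oriented orthonormal frame $\gamma',\nu_2,\dots,\nu_d$ along $\gamma$. For small $\eta>0$, the mapping
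$$g(p)=\gamma(p_1/2)+\eta\sum_{j=2}^dp_j\,\nu_j(p_1/2)$$
is an orientation-preserving embedding of $\overline B(0,2R)$ with $\|Dg\|\le1$. By Lemma 2.3, it extends to a diffeomorphism $g$ supported in some $B(0,R')$ with $R'>2R$. Let $\Lambda=\sup\|Dg\|\ge1$.

Choose a smooth function $\sigma:[0,\infty)\to[0,\infty)$ such that

- $\sigma(t)=t$ for $t\le R$ and for all large $t$;
- $\sigma(t)\le t$ and $0<\sigma'(t)\le1+\varepsilon$;
- $\max\{\sigma'(t),\sigma(t)/t\}\le1/\Lambda$ whenever $2R\le\sigma(t)\le R'$.

To construct it, keep $\sigma$ below $2R$ until $t\ge\Lambda R'$. Then use slope at most $1/\Lambda$ until $\sigma$ exceeds $R'$. Finally, use slope slightly greater than $1$ to rejoin the identity.

Set $k(p)=g\big(\sigma(\|p\|)p/\|p\|\big)$, with $k(0)=g(0)$. At $\|p\|=t$, the derivative of the inner radial diffeomorphism has norm $\max\{\sigma'(t),\sigma(t)/t\}$. Also, $\|Dg\|\le1$ outside the shell between radii $2R$ and $R'$. Hence $\|Dk\|\le1+\varepsilon$ everywhere. The diffeomorphism $k$ has compact support, and $kx_i(y)=y+v_i$. $\square$

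We can now answer the Question.

**Theorem 3.4.** *Let $d\ge3$. Consider the following property of $h\in\mathcal N$:*
$$ch\notin\mathcal G_\kappa\qquad\text{for all }c>0\text{ and all }\kappa\ge2.\tag{3.6}$$
*It implies that no positive multiple of $h$ is a pointwise limit of products of resolvents of $\mathbb R^d$.*

1. *Some smooth nonexpansive orientation-preserving diffeomorphism of $\mathbb R^d$ satisfies (3.6).*
2. *The mappings satisfying (3.6) form a dense $G_\delta$ subset of the completely metrizable space $\mathcal N$.*

**Proof.** The implication follows from Lemma 2.4. Homotheties with ratio in $(0,1]$ are resolvents. Hence, if $ch\in\mathcal G_\kappa$, the same holds for every smaller positive $c$.

(1) For each $n\ge2$, take $k_n$ from Lemma 3.3 with $\delta=1/5$ and $\varepsilon=1$. Choose a ball containing its support and its weave. Conjugate $k_n$ by a translation $\beta_n$ so that the resulting balls are disjoint and locally finite. These conjugates combine into a smooth orientation-preserving diffeomorphism $k$ with $\|Dk\|\le2$. Put $h=k/2$.

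For $0<c\le1$ and every $n$, the mapping $ch$ ties an $n$-weave with step $2$ at separation $c/2$, with $w(y)=c(\beta_n+y)/2$. If $ch\in\mathcal G_\kappa$, Theorem 3.2 gives
$$n\le C_d(4\kappa/c)^{d-1}\qquad\text{for all }n,$$
which is impossible.

(2) The mappings that violate (3.6) form the union of the closed sets
$$\mathcal Z_j=\{h\in\mathcal N:\ h/j\in\mathcal G_j\},\qquad j=2,3,\dots.$$
By Baire's theorem, it suffices to show that each $\mathcal N\setminus\mathcal Z_j$ is dense.

Let $h_0$ be a smooth nonexpansive orientation-preserving diffeomorphism. Fix $\varepsilon\in(0,1]$ and put $h_1=h_0/(1+\varepsilon)$. There is $\mu\in(0,1]$ such that
$$\|h_1p-h_1p'\|\ge\mu\|p-p'\|\qquad(p,p'\in\overline B(0,1)).$$
Apply Lemma 3.3 with this $\varepsilon$, with $\delta=\mu/5$, and with
$$n>C_d(2j^2/\mu)^{d-1}.$$
Put $k_t(p)=tk(p/t)$. Then $h_1k_t\in\mathcal N$, and $h_1k_t\to h_1$ uniformly as $t\downarrow0$.

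Take $t$ so small that $t\Gamma\subset\overline B(0,1)$. The points $w(y)=h_1(ty)/j$ are at least $b=\mu t/j$ apart, and
$$\big\|j^{-1}h_1k_t(tx_i(y))-w(y)\big\|\le t\delta/j=b/5.$$
Thus $h_1k_t/j$ ties an $n$-weave with step $2t$ at separation $b$. By Theorem 3.2 and the choice of $n$, we have $h_1k_t\notin\mathcal Z_j$. Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ proves density. $\square$

For the mappings that occur in (1.1), the conclusion takes the following form.

**Corollary 3.5.** *Let $d\ge3$, let $C\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $0<L<1$. There are $\eta>0$ and an $L$-Lipschitz mapping $S:C\to C$, which is the restriction of a smooth orientation-preserving diffeomorphism, such that*
$$\sup_{x\in C}\|Sx-Qx\|\ge\eta$$
*for every finite product $Q$ of mappings of the following two kinds:*

- *$J_r^F$, where $r>0$ and $F:C\times C\to\mathbb R$ satisfies (A1)–(A4);*
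- *$P_C(I-\lambda B)$, where $B:C\to\mathbb R^d$ is $\xi$-inverse-strongly monotone and $0<\lambda\le\xi$.*

*All the data may vary from factor to factor.*

**Proof.** Assume $0\in\operatorname{int}C$. Apply Lemma 3.3 with $\delta=1/5$, $\varepsilon=1$ and $n>C_d(8/L)^{d-1}$. For small $t$, the support of $k_t(p)=tk(p/t)$ and the points $tx_i(y)$ lie in a ball inside $C$. Then $S=Lk_t/2$ maps $C$ into $C$. It ties this weave, which has step $2t$, at separation $b=Lt/2$ with errors at most $b/5$.

Every mapping at uniform distance less than $\eta=b/20$ from $S$ also ties the weave. For $\lambda\le\xi$, the mapping $I-\lambda B$ is firmly nonexpansive. By Lemmas 2.1 and 2.2, each $Q$ in the statement is therefore the restriction of a member of $\mathcal P$. By Theorem 3.2, it cannot tie the weave. $\square$

**Remark 3.6.** The restriction $\lambda\le\xi$ cannot be relaxed. Suppose $\xi<\lambda\le2\xi$ and $S$ is $L$-Lipschitz with $L\le\lambda/\xi-1$. For $B=(I-S)/\lambda$, the Lipschitz constant of $I-2\xi B$ is at most $2\xi(1+L)/\lambda-1\le1$. Hence $B$ is $\xi$-inverse-strongly monotone, and $S=P_C(I-\lambda B)$ is a single factor.

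The same bound applies to expansive motions.

**Corollary 3.7.** *Let $d\ge3$ and $K\ge1$. There is a simple polygonal arc in $\mathbb R^d$ whose vertices admit no motion, Lipschitz in time, with all three of the following properties:*

1. *no distance between two vertices ever decreases;*
2. *each edge ends with at most $K$ times its initial length;*
3. *the final positions of the vertices are collinear.*

**Proof.** Take $n>C_d(2K)^{d-1}$ and $\delta=1/5$. Join the disjoint segments in the proof of Lemma 3.3 into a simple polygonal arc, and include all the points $y+v_i$ among its vertices.

Suppose that a motion with the three properties exists. Reverse it and denote the vertex positions by $p_v(t)$, $0\le t\le1$. At time $0$, the vertices corresponding to the points $y+v_i$ form an $n$-weave with step $K$. Distances are now nonincreasing and are bounded below by some $\mu>0$. Let $V$ be a common Lipschitz constant of the paths.

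For a large integer $M$, put $\theta=1-2V^2/(\mu M)^2>0$. Let $\Delta$ and $\Delta'$ be the differences of two vertices at times $j/M$ and $(j+1)/M$. Then
$$2\langle\Delta,\Delta'\rangle=\|\Delta\|^2+\|\Delta'\|^2-\|\Delta-\Delta'\|^2\ge2\|\Delta'\|^2-\frac{4V^2}{M^2}\ge2\theta\|\Delta'\|^2.$$
Thus the mapping
$$\theta^jp_v(j/M)\longmapsto\theta^{j+1}p_v((j+1)/M)$$
is firmly nonexpansive, and by Lemma 2.2 it extends to a resolvent. The product of these resolvents sends $p_v(0)$ to $\theta^Mp_v(1)$. Since $\theta^M\to1$, it ties the weave at separation $1$ when $M$ is large. This contradicts Theorem 3.2. $\square$

**Remark 3.8.** The obstruction for curves disappears with one additional dimension. Let $\gamma:\mathbb R\to\mathbb R^d$ be $\frac14$-Lipschitz. In $\mathbb R^{d+1}$, projection onto $\mathbb R(e_1+e_{d+1})$ followed by projection onto $\mathbb Re_{d+1}$ sends $se_1$ to $se_{d+1}/2$. Next apply the resolvent $x\mapsto x/2+\gamma(2\langle x,e_{d+1}\rangle)$, and then project onto $\mathbb R^d$. These four resolvents send $se_1$ exactly to $\gamma(s)$.

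**Remark 3.9.** The sharpness in Theorem 3.2 concerns the dependence on $a/b$ when the sites $w(y)$ may be placed freely. We do not determine the best bound for the particular choice $w(y)=y$. The proof uses volume and gives no conclusion in infinite dimension.
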